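# Smoothing SVM with an optimal error bound in terms of the effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the accuracy lost when the squared hinge SVM is smoothed. For $m$ samples, tradeoff parameter $C$ and smoothing parameter $p$, Zhou et al. [Comput. Optim. Appl. 56:599–617, 2013] proved the error bound $\pi^2Cm/(6p^2)$. We give each sample its own smoothing width and obtain the bound $Cd/p^2$ on every dataset, where $d$ is the effective dimension. It is smaller than the rank of the data matrix, and it is polylogarithmic in $m$ for a Gaussian kernel on a fixed bounded domain. The new objective is self-concordant with constant $p/\sqrt C$ up to one logarithm, and the SVM can be trained in $\widetilde O(\sqrt{1+d}\,\log(1/\varepsilon))$ Newton-type steps. A second construction removes the logarithm, and a lower bound shows that $Cd/p^2$ is then the optimal order. One extrapolation step makes the error $O(e^{-cp^2})$ on each fixed dataset, including degenerate ones.

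**Keywords** Smooth SVM · Error bound · Effective dimension · Self-concordance

## 1 Introduction

For samples $(x_i,y_i)$ with $y_i\in\{-1,1\}$, $i=1,\dots,m$, the support vector machine (SVM) with squared hinge loss is

$$\min_{z\in\mathbb R^n} f(z):=\frac12\|z\|^2+\frac C2\sum_{i=1}^m (r_i)_+^2,\qquad r_i:=1-H_iz. \tag{1}$$

The rows of $H$ are $H_i=y_i[x_i^T\ 1]$ for a linear classifier, and $H_i=y_i[K_i\ 1]$ for a kernel matrix with rows $K_i$. We allow any $H$ with nonzero rows and denote the solution by $z^*$.

Since $f$ is not twice differentiable, one either uses a generalized Hessian [10] or smooths the problem. Lee and Mangasarian [12] smoothed the objective and proved an $O(1/p)$ error bound. Zhou, Cui, Ye, Liu and Zhu [19] smoothed the optimality conditions, in a method called NSSVM, and proved $O(Cm/p^2)$ for both methods. Polynomial and spline smoothing functions have also been proposed [17, 18]. These constructions apply one scalar approximation to all samples, so a better scalar function changes the constant and leaves the factor $m$.

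Interior point theory has removed a similar factor. The universal barrier [14] and the entropic barrier [4] have parameters of the order of the dimension, whatever the number of constraints. Lee and Sidford [13] nearly matched this for linear programs by reweighting the constraints adaptively. Their bounds depend on the rank, which for a Gaussian kernel matrix is again $m$. Self-concordant smoothing of nonsmooth functions is discussed in [16].

A finer measure of size is the effective dimension

$$d:=\sum_j\frac{Cs_j^2}{1+Cs_j^2}<\operatorname{rank}H\le m, \tag{2}$$

where the $s_j$ are the singular values of $H$. It is known to control sketch sizes in kernel regression and Newton methods [1, 11].

In this paper we show that $d$ also controls the smoothing error. Our main result is an explicit smoothing whose solution $\hat z$ satisfies

$$\|\hat z-z^*\|^2\le Cd/p^2,\qquad f(\hat z)-f(z^*)\le Cd/p^2,$$

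and whose self-concordance constant is $O(\log(2+C\|H\|_F^2))\,p/\sqrt C$. The construction uses the variational Gaussian approximation, whose stationarity equations and convexity are known [5, 15]. The idea of adaptive weights comes from [13]. Our contribution is the analysis in terms of $d$ and the proof that its order is optimal.

Section 2 recalls NSSVM and fixes a way to compare smoothings. Section 3 contains the new method, its error bound and an algorithm. Kernels are treated in Sect. 4 and extrapolation in Sect. 5. Section 6 determines the optimal bound, Sect. 7 separates the new method from NSSVM on an explicit dataset, and Sect. 8 concludes.

## 2 NSSVM algorithm

Let $\chi_p(t):=p^{-1}\log(1+e^{pt})$. NSSVM minimizes

$$h_p^{\rm N}(z):=\frac12\|z\|^2+C\sum_i\int_{-\infty}^{r_i}\chi_p(t)\,dt.$$

**Lemma 1** (Theorem 1 and Lemma 4 in [19]) *The minimizer $z^{\rm N}$ of $h^{\rm N}_p$ satisfies*

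$$\|z^{\rm N}-z^*\|^2\le\frac{\pi^2Cm}{6p^2},\qquad f(z^{\rm N})-f(z^*)\le\frac{\pi^2Cm}{6p^2}.$$

*Moreover $\nabla^2h_p^{\rm N}\succeq I$, and $\nabla^2h_p^{\rm N}$ is Lipschitz with constant $Cp\|H\|^3$.*

Any such bound could be lowered by renaming $p$, so errors must be compared at equal smoothness. Besides the Lipschitz constant in Lemma 1, we use the self-concordance constant $M(h)$. It is the least $M$ such that

$$|D^3h(z)[u]^3|\le 2M\bigl(D^2h(z)[u]^2\bigr)^{3/2}\quad\text{for all }z,u.$$

Newton's method converges quadratically once the Newton decrement is below $1/(4M(h))$, regardless of conditioning [14].

We also need to exclude approximations such as $\frac12\|z-z^*\|^2$, which merely encode the answer. Let $z_h(b)$ minimize $h(z)-b^Tz$, and put

$$\mathcal E(h):=\sup_{b\in\mathbb R^n}\|z_h(b)-z_f(b)\|^2.$$

The proof in [19] is unaffected by a linear term, so it bounds $\mathcal E(h_p^{\rm N})$. The product $M(h)^2\mathcal E(h)$ does not depend on how a family of smoothings is parametrized.

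## 3 Adaptive smoothing method and its properties

Let $A:=\sqrt C H$, with rows $a_i^T$, and set

$$Q:=I+A^TA,\quad \Lambda:=1+\|A\|_F^2,\quad L:=8\log(16\Lambda),\quad \tau:=e^{-L/8}=\frac1{16\Lambda}.$$

Then $d=\operatorname{tr}(I-Q^{-1})$ and $L>22$. Constants in $O(\cdot)$ are absolute, except in Sects. 4 and 5.

Let $\gamma$ be a standard normal variable with density $\phi$ and distribution function $\Phi$. We use the smoothing function $\psi(t):=\mathbb E(t+\gamma)_+=t\Phi(t)+\phi(t)$, a member of the Chen–Mangasarian class [6]. It satisfies $\psi'=\Phi$, $\psi\ge t_+$ and

$$\psi(t)\bigl(\psi(t)-t\bigr)\le\Phi(t),\qquad \phi(t)\le(1+|t|)\Phi(t). \tag{3}$$

Indeed, $\psi^2\le\mathbb E(t+\gamma)_+^2=t\psi+\Phi$ gives the first inequality. For $t\le0$, Cauchy–Schwarz gives $\psi^2\le\Phi\,(t\psi+\Phi)\le\Phi^2$. Thus $\psi\le\Phi$ there, which gives the second inequality. For $t>0$ it follows from $\phi<\frac12<\Phi$.

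In the variable $w=pz/\sqrt C$ we have $f(z)=(C/p^2)f_p(w)$, where

$$f_p(w):=\frac12\|w\|^2+\frac12\sum_i(\rho_i)_+^2,\qquad \rho_i:=p-a_i^Tw.$$

For an invertible matrix $S$ and $\xi\sim N(0,I_n)$, define

$$F_p(w,S):=\mathbb E f_p(w+S\xi)-\log|\det S|-\frac n2.$$

This function is smooth, depends on $S$ only through $SS^T$, and is defined for every real $p$. Put $c_i:=S^Ta_i$, $\sigma_i:=\|c_i\|$, $t_i:=\rho_i/\sigma_i$ and

$$G:=w-\sum_i\sigma_i\psi(t_i)a_i,\qquad J:=I+\sum_i\Phi(t_i)a_ia_i^T\preceq Q.$$

Differentiation and Gaussian integration by parts give

$$\nabla_wF_p=G,\qquad \nabla_w^2F_p=J,\qquad \nabla_SF_p=JS-S^{-T}. \tag{4}$$

On symmetric positive definite $S$, the function $F_p-\frac12\|w\|^2-\frac12\|S\|_F^2$ is jointly convex, and $F_p$ tends to infinity at the boundary. Hence each $w$ has a unique minimizing $S$, which is smooth in $w$ by the implicit function theorem. This $S$ also minimizes over all invertible matrices, so $S^TJS=I$. For $p>0$ the new smooth problem is

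$$\min_z h_p(z),\qquad h_p(z):=\frac C{p^2}\min_SF_p\bigl(pz/\sqrt C,S\bigr). \tag{5}$$

Its optimality conditions $G=0$, $S^TJS=I$ give

$$z=C\sum_i\frac{\psi(p_ir_i)}{p_i}H_i^T,\qquad p_i=\frac{p}{(CH_iJ^{-1}H_i^T)^{1/2}}.$$

Thus each sample has its own smoothing parameter, determined by the Newton matrix. The function $h_p$ approximates $f$ uniformly. Indeed, $\mathbb Ef_p(w+S\xi)-f_p(w)$ lies between $\frac12\|S\|_F^2$ and $\frac12\operatorname{tr}(S^TQS)$, so $0\le h_p-f\le\frac{C}{2p^2}\log\det Q$.

### 3.1 Error bound of the adaptive method

**Lemma 2** *Let $G,J,\sigma_i,t_i$ be evaluated at $(w,S)$, and suppose $S^TJS\preceq\beta I$. Then for every $w'$,*

$$f_p(w)-f_p(w')+G^T(w'-w)+\frac12\|w'-w\|^2\le\sum_i\sigma_i^2\Phi(t_i)\le\beta d.$$

*Proof* Put $\alpha_i:=\sigma_i\psi(t_i)\ge(\rho_i)_+$. Apply $\frac12s_+^2\ge\alpha_is-\frac12\alpha_i^2$ to the residuals at $w'$. This gives

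$$f_p(w')\ge\frac12\|w\|^2+G^T(w'-w)+\frac12\|w'-w\|^2+\sum_i\Bigl(\alpha_i\rho_i-\frac12\alpha_i^2\Bigr).$$

By (3), the left side in the lemma is therefore at most

$$\sum_i\Bigl(\frac12(\rho_i)_+^2-\alpha_i\rho_i+\frac12\alpha_i^2\Bigr)\le\sum_i\alpha_i(\alpha_i-\rho_i)\le\sum_i\sigma_i^2\Phi(t_i).$$

The last sum equals $\operatorname{tr}(SS^T(J-I))$. Since $SS^T\preceq\beta J^{-1}$ and $I\preceq J\preceq Q$, it is at most $\beta\operatorname{tr}(I-J^{-1})\le\beta d$. □

**Theorem 1** *For every $H$ and all $C,p>0$, the solution $\hat z$ of (5) satisfies*

$$\|\hat z-z^*\|^2\le\frac{Cd}{p^2}\qquad\text{and}\qquad f(\hat z)-f(z^*)\le\frac{Cd}{p^2}. \tag{6}$$

*The same holds when one linear function is subtracted from both $f$ and $h_p$. In particular $\mathcal E(h_p)\le Cd/p^2$.*

*Proof* Use Lemma 2 with $G=0$, $\beta=1$ and $w'=pz^*/\sqrt C$. After rescaling,

$$f(\hat z)-f(z^*)+\frac12\|\hat z-z^*\|^2\le Cd/p^2.$$

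Strong convexity gives $f(\hat z)-f(z^*)\ge\frac12\|\hat z-z^*\|^2$, and (6) follows. If $b^Tz$ is subtracted, then $G=pb/\sqrt C$ at the smooth solution. The term $G^T(w'-w)$ in Lemma 2 is then exactly the change in the linear part, and the same argument applies. □

Fixed widths already suffice to improve Lemma 1 with its own smoothness constant. The numbers $\sigma_i^2$ below are the ridge leverage scores of [1].

**Corollary 1** *The minimizer of $z\mapsto (C/p^2)F_p(pz/\sqrt C,Q^{-1/2})$ also satisfies (6). The Hessian of this function is at least $I$. If $C\|H\|^2\ge\frac15$, it is Lipschitz with constant $Cp\|H\|^3$.*

*Proof* Here $S^TJS\preceq I$, so the preceding proof applies. The Hessian is $I+CH^T\operatorname{diag}(\Phi(pr_i/\sigma_i))H$. Its Lipschitz constant is at most $Cp\|H\|^2\max_i\|H_i\|/(\sqrt{2\pi}\sigma_i)$. Finally, $\|H_i\|^2/\sigma_i^2\le\|H\|^2+1/C\le6\|H\|^2$ and $6<2\pi$. □

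### 3.2 Self-concordance of the smooth objective

Adapting $S$ gives smoothness in the local norm of the Hessian. Fix a real $p$ and a pair $(w,S)$, and write

$$g:=S^TG,\qquad R:=S^TJS-I.$$

For $\omega=(u,U)$ with $U$ symmetric, let

$$\mathcal F(\omega):=F_p\bigl(w+Su,\,S(I+U)\bigr),\qquad |\omega|^2:=\|u\|^2+L\|U\|_F^2.$$

If $\|R\|\le\frac12$, then $S^TS\preceq\frac32I$, and hence

$$\sum_i\sigma_i^2\le\frac32\Lambda,\qquad \tau\sum_i\sigma_i^2\le\frac18. \tag{7}$$

**Lemma 3** *There is an absolute constant $\eta\in(0,1)$ such that, if $\|R\|\le\frac12$ and $|\omega|\le\eta/\sqrt L$, then*

$$\frac\eta L|\zeta|^2\le D^2\mathcal F(\omega)[\zeta]^2\le\frac1\eta|\zeta|^2$$

*for all $\zeta=(v,V)$ with $V$ symmetric.*

*Proof* Let $P:=I+U$, $X_i:=\rho_i-c_i^T(u+P\xi)$ and $Y_i:=-c_i^T(v+V\xi)$. The second derivative is

$$q(v,V):=\|Sv\|^2+\|SV\|_F^2+\operatorname{tr}\bigl((P^{-1}V)^2\bigr)+\sum_i\mathbb E\bigl[1_{X_i>0}Y_i^2\bigr]. \tag{8}$$

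We have $\Pr(X_i>0)=\Phi(t_i')$ with $t_i'=(\rho_i-c_i^Tu)/\|Pc_i\|$, and

$$|t_i'-t_i|\le2(\|u\|+|t_i|\|U\|)\le2\eta\bigl(L^{-1/2}+|t_i|/L\bigr).$$

If $|t_i|\le\sqrt L$, the bound (3) on $(\log\Phi)'$ gives $\frac12\le\Phi(t_i')/\Phi(t_i)\le2$ for small $\eta$. Otherwise $|t_i'-t_i|\le|t_i|/2$, so the two probabilities are either both at least $\frac12$ or both at most $\Phi(-\sqrt L/2)\le\tau$. In every case,

$$\tfrac12\Phi(t_i)-\tau\le\Phi(t_i')\le2\Phi(t_i)+\tau.$$

By (7), the matrix $B:=S^TS+\sum_i\Phi(t_i')c_ic_i^T$ satisfies $\frac18I\preceq B\preceq4I$. Note that $q(v,0)=v^TBv$.

When $v=0$, the variable $Y_i$ is centered normal with variance $\|Vc_i\|^2$. Splitting at $Y_i^2=L\|Vc_i\|^2$ gives

$$\mathbb E[1_{X_i>0}Y_i^2]\le\bigl(L\Phi(t_i')+O(\tau)\bigr)\|Vc_i\|^2.$$

Summing and using (7), we get $q(0,V)\le L\operatorname{tr}(VBV)+O(\|V\|_F^2)=O(L)\|V\|_F^2$. Since $\sqrt q$ is a seminorm, $q(v,V)=O(|\zeta|^2)$.

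For the lower bound, the trace term in (8) gives $q(v,V)\ge\frac14\|V\|_F^2$. Hence

$$\tfrac18\|v\|^2\le q(v,0)\le2q(v,V)+2q(0,V)=O(L)\,q(v,V).$$

Thus $|\zeta|^2=O(L)q(v,V)$. Decreasing $\eta$ finishes the proof. □

**Lemma 4** *If $\|R\|\le\frac12$, then $|D^3\mathcal F(0)[\zeta]^3|=O(L)\,q^{3/2}$, where $q:=D^2\mathcal F(0)[\zeta]^2$.*

*Proof* The determinant contributes $-2\operatorname{tr}V^3$, of absolute value at most $2q^{3/2}$.

Consider one sample and drop its index. With independent standard normal variables $\gamma,\gamma'$, write

$$X=\sigma(t+\gamma),\qquad Y=\alpha+\beta\gamma+\beta'\gamma',$$

where $|\alpha|\le\sigma\|v\|$ and $\beta^2+\beta'^2\le\sigma^2\|V\|^2$. Put $y:=\alpha-\beta t$. The third derivative of $\frac12\mathbb E(X+sY)_+^2$ at $s=0$ is the density of $X$ at zero times $\mathbb E[Y^3\mid X=0]$, namely

$$T=\phi(t)\,\frac y\sigma\,(y^2+3\beta'^2).$$

If $|t|>\sqrt L$, then $|T|=O(|t|^3\phi(t))\sigma^2|\zeta|^3=O(\tau/L)\sigma^2|\zeta|^3$. By (7), these samples contribute $O(|\zeta|^3/L)$ in total.

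If $|t|\le\sqrt L$, then $|y|/\sigma\le2|\zeta|$. Let $\ell:=1/(1+|t|)$. For $s\in[0,\ell]$ we have $\phi(s-t)\ge\phi(t)/e$. Also $\int_0^\ell(y+\beta s)^2ds\ge\ell y^2/4$ for every $\beta$. Therefore

$$\mathbb E[1_{X>0}Y^2]=\int_0^\infty\bigl((y+\beta s)^2+\beta'^2\bigr)\phi(s-t)\,ds\ge\frac{\ell\phi(t)}{4e}(y^2+\beta'^2).$$

So $|T|=O(\sqrt L)|\zeta|\,\mathbb E[1_{X>0}Y^2]$. By (8), these samples contribute $O(\sqrt L)|\zeta|q$ in total. The claim follows from $|\zeta|^2\le Lq/\eta$. □

**Theorem 2** *The function $h_p$ is infinitely differentiable, $I\preceq\nabla^2h_p\preceq Q$, and*

$$M(h_p)=O(L)\,p/\sqrt C.$$

*Consequently $M(h_p)^2\mathcal E(h_p)=O(L^2d)$.*

*Proof* Partial minimization preserves the convexity of $F_p-\frac12\|w\|^2$, and it can only lower the Hessian $J\preceq Q$. This proves the Hessian bounds.

Fix $w$ and take the minimizing $S$, so that $R=0$. For a direction $v$, let $U(s)$ minimize $\mathcal F(sv,\cdot)$ over $I+U\succ0$. Put $\omega(s):=(sv,U(s))$ and $\zeta:=\omega'(0)$. Along this curve $\partial_U\mathcal F=0$, and differentiation gives $D^2\mathcal F[\omega',(0,V)]=0$ for all symmetric $V$.

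The first components of $\omega''$ and $\omega'''$ vanish. Hence the second and third derivatives of $\mathcal F(\omega(s))$ at zero are $D^2\mathcal F(0)[\zeta]^2$ and $D^3\mathcal F(0)[\zeta]^3$. By Lemma 4, $\min_SF_p(\cdot,S)$ has self-concordance constant $O(L)$. The rescaling in (5) multiplies this constant by $p/\sqrt C$. □

### 3.3 Adaptive algorithm and its iteration bound

The inner minimization in (5) need not be carried out. We update both variables by

$$w^+:=w-\eta Sg,\qquad S^+:=S(I-\eta R/L). \tag{9}$$

This is a natural gradient step for a Gaussian distribution, of the kind used in [8]. Since $SS^T$ approximates $J^{-1}$, its first part is a damped approximate Newton step. We start from a negative $p$, where the problem is almost trivial, in the spirit of the two-phase scheme of [14]. Below, $\eta_1$ is a sufficiently small absolute constant.

**Algorithm 1** Adaptive smoothing SVM algorithm

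- **Step 0.** Given $H$, $C$ and $\varepsilon>0$, set $\theta:=1+\eta_1/(L^2\sqrt{1+d})$ and $p_0:=\eta_1/(L^2\sqrt{m\Lambda})$. Start from $w=0$, $S=I$, $p=-L\sqrt\Lambda/\eta_1$.
- **Step 1.** If $p\ge\sqrt{3C\Lambda/\varepsilon}$, return $z=\sqrt Cw/p$.
- **Step 2.** Apply (9).
- **Step 3.** If $p<-p_0$, divide $(p,w)$ by $\theta$. Otherwise, if $p<0$, set $p:=p_0$. Otherwise multiply $(p,w)$ by $\theta$. Return to Step 1.

We measure the residual by $\delta:=(\|g\|^2+\|R\|_F^2/L)^{1/2}$ and put $\delta_0:=\eta/(2\sqrt L)$. Note that $\delta\le\delta_0$ implies $\|R\|\le\frac12$.

**Lemma 5** *Suppose $\delta\le\delta_0$.*

1. *After the update (9), $\delta^+\le(1-\eta^2/(2L))\delta$.*
2. *If $(p,w)$ is multiplied by $\vartheta$, where $|\vartheta-1|\le1/L$, then $\delta^+\le\delta+O\bigl(|\vartheta-1|\sqrt{L(1+d)}\bigr)$.*

*Proof* (1) In the inner product of $|\cdot|$, formula (4) gives $\nabla\mathcal F(0)=(g,R/L)$, which has norm $\delta$. The update is $\omega=-\eta\nabla\mathcal F(0)$. Integrating the Hessian along this step and using Lemma 3 gives $|\nabla\mathcal F(\omega)|\le(1-\eta^2/L)\delta$.

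Let $P:=I-\eta R/L$. By (4), the Euclidean partial gradients at $\omega$ are

$$P^{-1}g^+\qquad\text{and}\qquad\tfrac12(P^{-1}R^++R^+P^{-1}).$$

In an eigenbasis of $P$, each entry of $g^+$ and $R^+$ is multiplied here by at least $1/\|P\|$. Thus $\delta^+\le\|P\|\,|\nabla\mathcal F(\omega)|$. The claim follows from $\|P\|\le1+\eta^2/(2L)$.

(2) Put $\lambda_i:=\Phi(t_i)+\tau$ and $W:=\sum_i\lambda_ic_ic_i^T$. By (7) and Lemma 2, $\|W\|\le2$ and $\operatorname{tr}W\le2(1+d)$. The scaling replaces $t_i$ by $\vartheta t_i$, so

$$g^+-\vartheta g=-\sum_i\sigma_i\bigl(\psi(\vartheta t_i)-\vartheta\psi(t_i)\bigr)c_i,\qquad R^+-R=\sum_i\bigl(\Phi(\vartheta t_i)-\Phi(t_i)\bigr)c_ic_i^T.$$

Let $|s-1|\le1/L$. If $|t|\le\sqrt L$, then $\phi(st)\le e\phi(t)$, and otherwise $|t|\phi(st)=O(\tau)$. Also $\frac{d}{ds}(\psi(st)/s)=-\phi(st)/s^2$. With (3), these facts give

$$|\psi(\vartheta t_i)-\vartheta\psi(t_i)|=O(\sqrt L)|\vartheta-1|\lambda_i,\qquad |\Phi(\vartheta t_i)-\Phi(t_i)|=O(L)|\vartheta-1|\lambda_i.$$

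For a unit vector $u$, Cauchy–Schwarz gives $\sum_i\lambda_i\sigma_i|c_i^Tu|\le(\|W\|\operatorname{tr}W)^{1/2}$. Hence $\|g^+-\vartheta g\|=O\bigl(|\vartheta-1|\sqrt{L(1+d)}\bigr)$.

Moreover $R^+-R=W^{1/2}ZW^{1/2}$ for some $Z$ with $\|Z\|=O(L)|\vartheta-1|$. Its Frobenius norm is at most $\|Z\|(\|W\|\operatorname{tr}W)^{1/2}$. The two estimates prove the claim. □

**Theorem 3** *Algorithm 1 returns $z$ with $f(z)-f(z^*)\le\varepsilon$ after*

$$O\Bigl(L^2\sqrt{1+d}\,\bigl(L+\log(m+mC/\varepsilon)\bigr)\Bigr)$$

*iterations. Each uses $O(mn^2+n^3)$ exact arithmetic operations and $O(m)$ evaluations of $\phi$, $\Phi$ and square roots.*

*Proof* We show that $\delta\le\delta_0$ whenever Step 1 is reached. Initially $t_i\le-L/\eta_1$. Since $\psi\le\Phi$ on the negative axis, $\|g\|$ and $\|R\|_F$ are at most $\Lambda\Phi(-L/\eta_1)$. As $\Lambda\le e^{L/8}$, this is small enough for small $\eta_1$.

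Step 2 leaves $\delta\le\delta_0-\eta^3/(4L^{3/2})$. A scaling in Step 3 adds $O(\eta_1L^{-3/2})$ by Lemma 5. The change of sign moves each $t_i$ by at most $2p_0/\sigma_i$. Since $\psi$ and $\Phi$ are 1-Lipschitz, it changes $g$, and $R$ in Frobenius norm, by at most $2p_0\sum_i\sigma_i=O(\eta_1L^{-2})$. So the invariant is preserved for small $\eta_1$.

At termination, $SS^T\succeq\frac12J^{-1}\succeq I/(2\Lambda)$, so $\|G\|^2\le2\Lambda\delta^2$. Lemma 2 and $d\le\Lambda$ give

$$f_p(w)-\min f_p\le\tfrac12\|G\|^2+\tfrac32d\le3\Lambda.$$

Hence $f(z)-f(z^*)\le3C\Lambda/p^2\le\varepsilon$. The iteration count follows because $|p|$ changes by the factor $\theta$ in every iteration but one. □

## 4 Kernel versions

The results above cover full and reduced kernel matrices, since these only change $H$. By the Eckart–Young theorem, every matrix $H'$ of the same size satisfies

$$d\le\operatorname{rank}H'+C\|H-H'\|_F^2. \tag{10}$$

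**Corollary 2** *Let $H_i=y_i[K_i\ 1]$ with $K_{ij}=\exp(-\kappa\|x_i-x_j\|^2)$, where $x_i\in\mathbb R^s$ and $\|x_i\|\le D$. Then $d=O(\log^s(2+Cm^2))$, with a constant depending only on $s,\kappa,D$. Both errors in (6) are therefore*

$$O\bigl(C\log^s(2+Cm^2)/p^2\bigr).$$

*Proof* Write $K_{ij}=e^{-\kappa\|x_i\|^2}e^{-\kappa\|x_j\|^2}e^{2\kappa x_i^Tx_j}$. Replace the last factor by its Taylor polynomial of degree $N-1$. The resulting matrix has rank at most $N^s$, and each entry changes by at most $(2\kappa D^2)^N/N!$. Some $N=O(\log(2+Cm^2))$ makes the last term in (10) at most 1. Then $d\le N^s+2$. □

For distinct inputs $H$ has rank $m$, so a bound in terms of the rank would gain nothing here. For fixed $s,\kappa,D$ and $C$, Algorithm 1 needs only polylogarithmically many iterations in $m$ and $1/\varepsilon$.

## 5 Boosting the accuracy by extrapolation

On a fixed dataset the dependence on $p$ can also be improved. Bach [2] applied Richardson extrapolation to smoothed polyhedral problems under a constraint qualification. For (5), one extrapolation step gives an exponentially small error with no such condition.

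Write $\hat z(p)$ for the solution of (5). Let $z^\sharp(p)$ be whichever of $\hat z(p)$ and $2\hat z(p)-\hat z(p/2)$ has the smaller value of $f$.

**Theorem 4** *For every $H$ and $C$ there are $K_0,c>0$ such that, for all $p\ge1$,*

$$\tfrac12\|z^\sharp(p)-z^*\|^2\le f(z^\sharp(p))-f(z^*)\le\min\bigl\{Cd/p^2,\ K_0e^{-cp^2}\bigr\}.$$

*Proof* Only the exponential bound remains to be shown. Let $r^*$ be the residual vector at $z^*$. Optimality gives $w_p^*:=pz^*/\sqrt C=pA^Tr_+^*$. For symmetric $S\succ0$, the value $F_p(w_p^*+v,S)$ equals, up to a constant,

$$\Psi_p(v,S):=\frac12\|v\|^2+\frac12\|S\|_F^2-\log\det S+\sum_i\mathbb E\,\ell_{i,p}\bigl(-a_i^T(v+S\xi)\bigr),$$

where $\ell_{i,p}(0)=0$ and $\ell_{i,p}'(y)=(pr_i^*+y)_+-(pr_i^*)_+$.

Define $\Psi_\infty$ in the same way, with $\ell_{i,\infty}'(y)$ equal to $y$, $y_+$ or $0$ according as $r_i^*$ is positive, zero or negative. The two derivatives coincide if $r_i^*=0$. Otherwise they differ by at most $(|y|-p|r_i^*|)_+$.

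Let $(v_\infty,S_\infty)$ minimize $\Psi_\infty$. Gaussian tail bounds give $\|\nabla\Psi_p(v_\infty,S_\infty)\|=O(e^{-c'p^2})$ for some $c'>0$. Since $\Psi_p$ is 1-strongly convex, its minimizer lies within this distance of $(v_\infty,S_\infty)$. Thus

$$\hat z(p)=z^*+\sqrt C\,v_\infty/p+O(e^{-c'p^2}).$$

The middle term cancels in $2\hat z(p)-\hat z(p/2)$. Finally, $f(z)-f(z^*)\le\frac12\|Q\|\|z-z^*\|^2$. □

## 6 The optimal error bound

We now remove the factor $L$ of Theorem 2, at the price of an $n$-dimensional integral. Let $f^\star$ be the convex conjugate of $f$, let $\mu:=C/p^2$, and define

$$\tilde h_p(z):=\mu\log\int_{\mathbb R^n}\exp\Bigl(\frac{z^Tv-f^\star(v)}\mu\Bigr)dv.$$

This log-Laplace transform underlies the entropic barrier [4], and its convexity and smoothness are studied in [9]. We use two published facts.

- A centered real log-concave random variable $X$ satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ [4, Lemma 2].
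- If $B\succ0$ and $V(v)-\frac12v^TB^{-1}v$ is convex, the distribution with density proportional to $e^{-V}$ has covariance at most $B$ [3].

Fradelizi's inequality $V(\mathbb Ev)-\min V\le n$ for log-concave densities [7] would give the error $Cn/p^2$. The proof below replaces $n$ by $d$.

**Theorem 5** *We have $I\preceq\nabla^2\tilde h_p\preceq Q$ and $M(\tilde h_p)\le p/\sqrt C$. For every $b$, the minimizer of $\tilde h_p(z)-b^Tz$ minimizes $f(z)-b^Tz$ to within $Cd/p^2$. Hence $\mathcal E(\tilde h_p)\le2Cd/p^2$ and*

$$M(\tilde h_p)^2\,\mathcal E(\tilde h_p)\le2d.$$

*Proof* Fix $z$ and put $V(v):=(f^\star(v)-z^Tv)/\mu$. By conjugacy, $\nabla V$ is Lipschitz and $Q^{-1}\preceq\mu\nabla^2V\preceq I$ almost everywhere. Let $v$ have density proportional to $e^{-V}$, with mean $\bar v$ and covariance $\Sigma$. Then

$$\nabla\tilde h_p=\bar v,\qquad\nabla^2\tilde h_p=\Sigma/\mu,\qquad D^3\tilde h_p[u]^3=\mu^{-2}\,\mathbb E\bigl(u^T(v-\bar v)\bigr)^3.$$

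The two cited facts give $M(\tilde h_p)\le\mu^{-1/2}$ and $\Sigma\preceq\mu Q$.

Integration by parts gives $\mathbb E[(v-v')\nabla V^T]=I$ for every fixed $v'$, and $\mathbb E[\nabla V\nabla V^T]=\mathbb E\nabla^2V\preceq I/\mu$. By Cauchy–Schwarz, $\|u\|^4\le(u^T\Sigma u)\|u\|^2/\mu$ for all $u$. So $\Sigma\succeq\mu I$, and consequently

$$\mathbb E\,(v-v')^TQ^{-1}(v-v')\ge\mu\operatorname{tr}Q^{-1}\quad\text{for every fixed }v'.$$

Let $v_0$ minimize $V$. Apply the strong convexity inequality from $\bar v$ to $v$, and from $v$ to $v_0$, and take expectations:

$$\mathbb EV\ge V(\bar v)+\tfrac12\operatorname{tr}Q^{-1},\qquad V(v_0)\ge\mathbb EV-n+\tfrac12\operatorname{tr}Q^{-1}.$$

Adding them gives $V(\bar v)-V(v_0)\le n-\operatorname{tr}Q^{-1}=d$.

If $z$ minimizes $\tilde h_p(z)-b^Tz$, then $\bar v=b$. Since $\mu V(v_0)=-f(z)$, we obtain $f(z)-b^Tz+f^\star(b)\le\mu d$, which is the asserted objective error. Strong convexity gives the bound on $\mathcal E$. □

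No smoothing improves this order in the worst case, even if it is nonseparable and depends on the data. The comparison class keeps the property $\nabla^2h\succeq I$ of Lemma 1.

**Theorem 6** *Let $C>0$ and $k\ge1$, and let $m$ be a multiple of $2k$. There is a linear SVM dataset with $m$ samples and $k/2<d<k/2+1$ with the following property. For all $p>0$, every $C^3$ function $h$ with $\nabla^2h\succeq I$ and $M(h)\le p/\sqrt C$ satisfies*

$$\mathcal E(h)\ge2^{-15}\,Cd/p^2.$$

*Proof* Let $e_j$ denote the coordinate vectors, and choose $s>0$ with $Cs^2m=k$. For each $j\le k$, take $m/(2k)$ copies of each of the samples $(se_j,1)$ and $(-se_j,-1)$. Then $A^TA=\operatorname{diag}(I_k,Cm)$, which gives the range of $d$.

The function $f$ is even in the bias $z_{k+1}$. If $b_{k+1}=0$, the bias of $z_f(b)$ therefore vanishes, and the other coordinates decouple:

$$z_f(b)_j=\max\{b_j,\ (b_j+1/s)/2\}.$$

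As a function of $b_j$, this has central second difference $\Delta/2$ at $1/s$ with step $\Delta$.

Put $M:=p/\sqrt C$ and $u:=(\nabla^2h)^{-1}e_j$. Differentiating $\nabla h(z_h(b))=b$ twice gives

$$\Bigl|\frac{\partial^2z_h(b)_j}{\partial b_j^2}\Bigr|=|D^3h[u]^3|\le2M\bigl(e_j^T(\nabla^2h)^{-1}e_j\bigr)^{3/2}\le2M.$$

Take $\Delta:=1/(8M)$. Whatever the other $b_i$ with $i\le k$ are, the second difference of $z_f(b)_j-z_h(b)_j$ is at least $\Delta/2-2M\Delta^2=1/(32M)$.

Now choose $b_1,\dots,b_k$ independently from $1/s-\Delta$, $1/s$, $1/s+\Delta$ with probabilities $\frac14,\frac12,\frac14$. Conditioning on the other coordinates gives $\mathbb E|z_f(b)_j-z_h(b)_j|\ge1/(128M)$. Therefore

$$\mathcal E(h)\ge\mathbb E\|z_f(b)-z_h(b)\|^2\ge2^{-14}k/M^2,$$

and $d\le2k$ completes the proof. □

## 7 Comparison with NSSVM on an explicit dataset

The factor $m$ in Lemma 1 is a property of NSSVM itself. It cannot be removed by a sharper proof or by rescaling $p$.

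Let $N$ be even and $m=2N+2$. Choose $s,s'>0$ with $NCs^2=2Cs'^2=1$. In the plane, take $N/2$ positive samples at $(s,0)$, another $N/2$ at $(2s,0)$, and one at $(0,s')$. Take their reflections through the origin as the negative samples. Here $d<3$ and $\|A\|_F^2=6+Cm$. By symmetry, $z^*$ and $z^{\rm N}$ have zero bias.

The exact solution has $sz_1^*=\frac12$, while $u:=sz_1^{\rm N}$ solves

$$u=\chi_p(1-u)+2\chi_p(1-2u).$$

The inequalities $\chi_p(t)\ge t$ and $\chi_p(t)\ge p^{-1}\log2+t/2$ give $u-\frac12\ge(\log2)/(2p)$. Hence

$$\|z^{\rm N}-z^*\|^2\ge0.06\,C(m-2)/p^2.$$

At $z=(0,1/s',0)$, the second and third derivatives of $h_p^{\rm N}$ in $z_2$ are $\frac32$ and $-s'p/4$. Thus $M(h_p^{\rm N})\ge p/(21\sqrt C)$, and for every $p>0$,

$$M(h_p^{\rm N})^2\mathcal E(h_p^{\rm N})\ge\frac{m-2}{8000}.$$

On the same data this product is $O(\log^2(2+Cm))$ for $h_p$, and it is less than 6 for $\tilde h_p$.

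## 8 Conclusion

The smoothing error of the squared hinge SVM is governed by the effective dimension. The bound $\pi^2Cm/(6p^2)$ of [19] becomes $Cd/p^2$ for all data. At self-concordance constant $p/\sqrt C$, this order is attained, and it is the best possible among bounds that are stable under linear terms. The explicit smoothing also gives a global iteration bound of order $\sqrt{1+d}$ up to logarithms, and exponential accuracy on each dataset after extrapolation.

The explicit smoothing loses a factor $L$ in its self-concordance constant, while the optimal one is given by an integral. We do not know a closed-form smoothing with no such loss. The iteration bound assumes exact arithmetic, and its practical value has not been tested numerically.
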